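\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\En}{\mathcal E}
\newcommand{\Reg}{\mathcal R_{\boldsymbol\pi}}
\newcommand{\Hin}{\mathcal H_{\boldsymbol\pi}}
\newcommand{\one}{\mathbb I}
\newcommand{\im}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\sc Restless Linear Bandits Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restless linear bandit, an action $X_t$ in the unit ball of $\R^d$ earns
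$\ip{\theta_t}{X_t}$, where $(\theta_t,~t\in\N)$ is an unknown stationary process.
Khaleghi (2024) gives a deterministic policy with a regret bound of order
$\sqrt{dn}\log^{3/2}n$, assuming that the process is bounded and $\varphi$-mixing at a known
exponential rate. It is shown here that no mixing is needed. A single deterministic policy has regret
$O(\sqrt{dn}\log^2 n)$ uniformly over all weakly stationary processes with
$\E\norm{\theta_t}^2\le1$, even against the best action in hindsight. The process may be unbounded,
periodic, non-ergodic or of long memory. The policy explores along fixed schedules with nearly flat
spectra, and exploits by a gradient method whose power-law memory absorbs the estimation error on
every sample path. Under the original hypotheses, and more generally under a summability condition on
the autocovariances, a second deterministic policy is shown to have regret $O(\sqrt{dn})$ without
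knowing the mixing rate. This last order is optimal.
\end{abstract}

\section{Introduction}
A linear bandit is a repeated game in which a learner picks a vector $X_t$ and observes only its
pay-off $Y_t=\ip{\theta_t}{X_t}$. In the restless version, introduced by Khaleghi \cite{K24}, the
actions lie in the Euclidean unit ball and the parameters $(\theta_t,~t\in\N)$ form a stationary
process that evolves regardless of the learner. The model is a linear counterpart of the finite-armed
restless bandits of \cite{ORAM14,GK19}. Policies are deterministic functions of the past pay-offs, and
they are compared with an oracle that plays the direction of $\theta^*=\E\theta_t$ in every round.

The main theorem of \cite{K24} concerns bounded processes whose $\varphi$-mixing coefficients satisfy
$\varphi_j\le ae^{-\gamma j}$. Its policy takes $a$ and $\gamma$ as inputs, and its regret bound has
order $\gamma^{-1}\sqrt{dn}\log^{3/2}n$.\footnote{We compare with this bound as stated and do not use
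it. We could not verify the step of its proof in which a bound on each squared instantaneous regret is
applied to their sum.} Whether the mixing parameters must be known is left open there. Related
optimistic policies also rely on a mixing rate. For additive noise with geometric mixing,
Ab\'el\`es et al.\ \cite{ACFN25} obtain regret of order $d\sqrt n\log^2n$ times the mixing time. The
finite-armed bounds of \cite{ZBC19} approach linear growth as the mixing slows down. For iid
parameters, the rate $\sqrt{dn}$ is known to be attainable and optimal up to logarithmic factors
\cite{EPM26,JBIC26}.

Mixing can be avoided by leaving the policy class of \cite{K24}. The randomized algorithm of Bubeck,
Cesa-Bianchi and Kakade \cite{BCK12} has expected regret $O(\sqrt{dn\log n})$ on every bounded
sequence, and Mayo \cite{M26} has recently obtained a high-probability counterpart. Such guarantees
require random bits that are hidden from the environment. To see this, let $d\ge2$ and feed zero
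pay-offs to a deterministic policy. Choose unit vectors $\theta_t$ in the first coordinate plane that
are orthogonal to its actions. Their signs can be set so that $\norm{\sum_{t\le n}\theta_t}\ge n/2$,
while the policy earns nothing. Pseudorandom generators can shorten the seed of a bandit algorithm
\cite{BLPS20}, but the seed must still be random. Averaging over seeds yields a good seed for each
process, but not one seed that serves all processes.

We show that stationarity of the first two moments can take the place of both mixing and
randomization. Throughout, the learner knows a bound $L^2$ on $\E\norm{\theta_t}^2$.
Theorems~\ref{thm:fh} and~\ref{thm:ih} give a deterministic policy, LinFlat, with regret
$O(L\sqrt{dn}\log^2n)$ for every weakly stationary process, in the finite and infinite horizon
settings respectively. The constant is absolute. To our knowledge, no deterministic policy was known
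to have a regret rate uniform over stationary processes, even bounded ones. The price of this
generality is a larger power of the logarithm than in \cite{K24,BCK12}.
Theorem~\ref{thm:short} removes the logarithms altogether for processes with short memory. Under the
hypotheses of \cite{K24}, it gives a deterministic policy that does not know $a$ or $\gamma$ and has
regret at most
\begin{equation}\label{eq:intro}
36\Big(1+\frac{4(1+\log_+a)}{\gamma d}\Big)L\sqrt{dn}.
\end{equation}
Proposition~\ref{prop:lower} shows that the order $\sqrt{dn}$ cannot be improved.

The difficulty in Theorem~\ref{thm:fh} is that the estimation errors of a deterministic policy are not
martingale differences. They may correlate with its actions and with the times at which it changes its
exploration rate. We bound the regret, on every sample path, in terms of quadratic forms in
$(\theta_t)$ that do not depend on the run of the policy. Stationarity is used only to take
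expectations of these forms.

Several ingredients come from earlier work. Passing from exponential sums over a random sparse set to
stationary sequences is a device of ergodic theory \cite{B88}, and our schedules are built by the
method of conditional expectations \cite{R88}. Occasional exploration along the coordinates follows
\cite{BCK12}. The update is projected gradient ascent \cite{Z03} with a power-law memory, of the kind
found in fractional gradient methods (see, e.g., \cite{LLK26}). Offsetting estimation error by negative
quadratic terms that come from the curvature of the ball is central to \cite{M26}. The policy of
Theorem~\ref{thm:short} is a variant of the explore-then-commit rules developed for independent noise
in \cite{RT10,ZHC25,EPM26}.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
We write $\norm{\cdot}$ for the Euclidean norm, $\A$ for the closed unit ball of $\R^d$,
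$e_1,\dots,e_d$ for the standard basis, and $\mathbf 1=e_1+\dots+e_d$. A process
$(\theta_t,~t\in\N)$ in $\R^d$ is \emph{weakly stationary with scale $L>0$} if $\E\norm{\theta_t}^2\le L^2$,
the mean $\theta^*=\E\theta_t$ is constant, and $\E\theta_s\theta_t^\top$ depends only on $t-s$. Every
process considered in \cite{K24} is of this kind, with $L$ its almost sure bound.

By Herglotz's theorem \cite[Theorem~4.3.1]{BD91}, a non-negative definite sequence on $\Z$ is the
Fourier transform of a finite measure. Hence there are measures $\Lambda_1,\dots,\Lambda_d$ on
$(-\pi,\pi]$ such that the coordinates of the process satisfy
\begin{equation}\label{eq:herglotz}
\E\,\theta_{s,i}\theta_{t,i}=\int e^{\im(t-s)\omega}\,\Lambda_i(d\omega),
\qquad \sum_{i=1}^d\Lambda_i((-\pi,\pi])\le L^2 .
\end{equation}

A policy $\boldsymbol\pi=(X_t,~t\in\N)$ chooses each $X_t\in\A$ as a measurable function of
$Y_1,\dots,Y_{t-1}$, where $Y_t=\ip{\theta_t}{X_t}$. The benchmark of \cite{K24} equals
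$n\norm{\theta^*}$. The corresponding regret, and the regret against the best action in hindsight, are
\[
\Reg(n):=n\norm{\theta^*}-\sum_{t=1}^n\E Y_t,
\qquad
\Hin(n):=\Big\lVert\sum_{t=1}^n\theta_t\Big\rVert-\sum_{t=1}^nY_t .
\]
Jensen's inequality gives $\Reg(n)\le\E\Hin(n)$.

Fix a horizon $n$ and put $h:=\lceil\log(en)\rceil$, so that $\sum_{j\le n}1/j\le h$. Let
$a_j:=1/(j(j+1))$ for $j\ge1$, and note that $\sum_{j\ge r}a_j=1/r$. The \emph{energy} of a finitely
supported sequence $f:\Z\to\R^d$ is
\begin{equation}\label{eq:energy}
\En(f):=\sum_{t\in\Z}\sum_{j\ge1}a_j\norm{f_t-f_{t-j}}^2
=2\sum_{t\in\Z}\Big\langle f_t-\sum_{j\ge1}a_jf_{t-j},\,f_t\Big\rangle .
\end{equation}
If $f_t=0$ for all $t\le t_0$, then keeping only the terms with $t-j\le t_0<t$ gives
\begin{equation}\label{eq:hardy}
\En(f)\ge\sum_{t>t_0}\frac{\norm{f_t}^2}{t-t_0}.
\end{equation}

Put $N:=8n$ and $\omega_l:=2\pi l/N$. Unless a range is indicated, sums over $l$ run over the integers
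$-4n<l\le4n$. For a scalar or vector sequence $\xi=(\xi_1,\dots,\xi_n)$ let
$P_\xi(\omega):=\sum_{t=1}^n\xi_te^{\im\omega t}$. For $\xi\in(\R^d)^n$ and $b\in\R^n$ define two norms by
\[
\norm{\xi}_*^2:=\sum_l\frac{\norm{P_\xi(\omega_l)}^2}{1+|l|},
\qquad
[b]^2:=\sup_{\omega\in\R}\sum_l\frac{|P_b(\omega+\omega_l)|^2}{1+|l|}.
\]

\section{Main Results}
The norm $\norm{\cdot}_*$ will measure estimation errors. It controls their correlation with every
sequence of small energy, and its mean square is controlled by weak stationarity.

\begin{proposition}\label{prop:dual}
(a) For every $\xi\in(\R^d)^n$, every $f:\Z\to\R^d$ supported in $\{1,\dots,n\}$, and every interval
$T\subseteq\{1,\dots,n\}$,
\[
\Big|\sum_{t=1}^n\ip{\xi_t}{f_t}\Big|\le\norm{\xi}_*\sqrt{\En(f)},
\qquad
\Big\lVert\sum_{t\in T}\xi_t\Big\rVert\le\sqrt{2h}\,\norm{\xi}_* .
\]
(b) Let $(\theta_t)$ be weakly stationary with scale $L$, let $b^1,\dots,b^d\in\R^n$ be
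deterministic, and put $\xi_{t,i}=b^i_t\theta_{t,i}$. Then $\E\norm{\xi}_*^2\le L^2\max_i[b^i]^2$.
\end{proposition}

\begin{proof}
For $j\le4n$ the sequence $(f_t-f_{t-j})_t$ is supported in $\{1,\dots,N\}$. Parseval's identity on
$\Z/N\Z$ therefore gives
\[
\En(f)\ge\frac1N\sum_l\norm{P_f(\omega_l)}^2\sum_{j=1}^{4n}4a_j\sin^2(j\omega_l/2).
\]
For $l\ne0$ let $j_l:=\lfloor\pi/|\omega_l|\rfloor$, so that $\pi/(2|\omega_l|)\le j_l\le4n$. For
$j\le j_l$ we have $\sin^2(j\omega_l/2)\ge(j\omega_l/\pi)^2$ and $j^2a_j\ge1/2$. The inner sum is
thus at least $2j_l\omega_l^2/\pi^2\ge2|l|/N$. Moreover, \eqref{eq:hardy} gives
$\En(f)\ge n^{-1}\sum_t\norm{f_t}^2=8N^{-2}\sum_l\norm{P_f(\omega_l)}^2$. Averaging the two bounds,
\[
\En(f)\ge\frac1{N^2}\sum_l(1+|l|)\norm{P_f(\omega_l)}^2 .
\]
By Parseval's identity,
$|\sum_t\ip{\xi_t}{f_t}|\le N^{-1}\sum_l\norm{P_\xi(\omega_l)}\norm{P_f(\omega_l)}$, and the first
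claim follows from the Cauchy--Schwarz inequality. For the second, take $f_t=z\one\{t\in T\}$ with $z$
a unit vector. By \eqref{eq:energy}, its energy is $2\sum_{j\le|T|}1/j\le2h$.

For (b), expanding the squares and using \eqref{eq:herglotz} gives
\[
\E\norm{\xi}_*^2=\sum_{i=1}^d\int\sum_l\frac{|P_{b^i}(\omega+\omega_l)|^2}{1+|l|}\,\Lambda_i(d\omega)
\le L^2\max_i[b^i]^2. \qedhere
\]
\end{proof}

A \emph{schedule} is a sequence $\sigma\in\{0,1,\dots,d\}^n$. The value $\sigma_t=i\ge1$ tells the
learner to play $e_i$, and $\sigma_t=0$ leaves round $t$ free for exploitation. We need schedules that
visit each coordinate about once in $m$ rounds and resonate with no frequency.

\begin{proposition}\label{prop:schedule}
Let $m$ be an integer with $2d\le m\le n/h^2$. There is a schedule $\sigma$ such that the sequences
$w^i_t:=m\one\{\sigma_t=i\}-1$ satisfy
\[
[w^i]^2\le10^4\,mnh,\qquad i=1,\dots,d .
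\]
It can be computed deterministically with a number of real operations polynomial in $n$.
\end{proposition}

\begin{proof}
The hypothesis forces $n\ge8$, and hence $h\ge4$. We first construct a schedule such that, for every
$i$ and every set $J$ of $h$ consecutive integers,
\begin{equation}\label{eq:flat}
\sum_{l\in J}|P_{w^i}(\omega_l)|^2\le1024\,mnh .
\end{equation}
Identify $\mathbb C^h$ with $\R^{2h}$, and let $\mathcal N$ be the set of points of
$(8h)^{-1/2}\Z^{2h}$ in the unit ball. Rounding the coordinates of a unit vector towards zero gives a
point of $\mathcal N$ within distance $1/2$ of it. Hence $\norm{v}\le2\max_{z\in\mathcal N}\ip zv$ for
all $v\in\R^{2h}$. Also,
\[
|\mathcal N|\le e^h\Big(\sum_{k\in\Z}e^{-k^2/8}\Big)^{2h}\le e^h(1+\sqrt{8\pi})^{2h}\le e^{5h}.
\]
For each triple $(i,J,z)$, with $J$ taken modulo $N$ and $z\in\mathcal N$ indexed by $J$, let
\[
Z_{i,J,z}:=\operatorname{Re}\sum_{l\in J}\bar z_lP_{w^i}(\omega_l)=\sum_{t=1}^nb_tw^i_t,
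\qquad b_t:=\operatorname{Re}\sum_{l\in J}\bar z_le^{\im\omega_lt}.
\]
There are at most $dNe^{5h}\le e^{8h}$ triples. For each of them, $|b_t|\le\sqrt h$ by
Cauchy--Schwarz and $\sum_tb_t^2\le N$ by Parseval.

Suppose for the moment that the $\sigma_t$ are independent, with $\Pr(\sigma_t=i)=1/m$ for each
$i\ge1$. Then $\E w^i_t=0$, $\E(w^i_t)^2\le m$ and $|w^i_t|\le m$. With $\lambda:=\sqrt{h/(mn)}$ we
have $|\lambda b_tw^i_t|\le h\sqrt{m/n}\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, it follows that
$\E e^{\lambda Z_{i,J,z}}\le e^{\lambda^2mN}=e^{8h}$. Thus
\[
\Psi:=\sum_{i,J,z}e^{\lambda Z_{i,J,z}}\qquad\text{satisfies}\qquad\E\Psi\le e^{16h}.
\]
Now fix $\sigma_1,\sigma_2,\dots$ in turn, each time taking the smallest value that minimizes the
conditional expectation of $\Psi$. This expectation is a sum of at most $e^{8h}=O(n^8)$ explicit
products of $n$ factors, and it never increases. The resulting schedule has $\Psi\le e^{16h}$. Hence
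every $Z_{i,J,z}$ is at most $16\sqrt{mnh}$, which proves \eqref{eq:flat}.

Let $F(\omega):=\sum_l|P_{w^i}(\omega+\omega_l)|^2/(1+|l|)$. Suppose that $\omega$ is a multiple of
$2\pi/N$. Split the non-negative and the negative values of $l$ into runs of $h$ consecutive integers,
and apply \eqref{eq:flat} to each run. As $4n/h\le n$,
\[
F(\omega)\le2\cdot1024\,mnh\sum_{q=0}^n\frac1{1+qh}\le4096\,mnh .
\]
The function $F$ is a non-negative trigonometric polynomial of degree less than $n$, so Bernstein's
inequality gives $|F'|\le n\max F$. Every real number is within $\pi/(8n)$ of a multiple of $2\pi/N$.
Therefore $(1-\pi/8)\max F\le4096\,mnh$, and the claim follows.
\end{proof}

We can now describe LinFlat, which is displayed as Algorithm~\ref{alg:fh}. Put
$B:=100Lh\sqrt{dn}$. If $nL\le B$, the policy plays $0$ throughout. Otherwise let
$K:=\lceil\log_2(nL/B)\rceil$ and, for $k=1,\dots,K$,
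\begin{equation}\label{eq:param}
m_k:=2^kd,\qquad R_k:=2^kB,\qquad \eta_k:=24h/R_k .
\end{equation}
The condition $nL>B$ implies $m_K\le\sqrt{dn}/(50h)\le n/h^2$. Proposition~\ref{prop:schedule}
therefore provides a schedule $\sigma^k$ for each $m_k$.

The policy runs in stages. Stage $k$ explores according to $\sigma^k$, and ends when its accumulated
estimate reaches length $R_k$. The next stage starts from the direction of that estimate and explores
half as often. The schedules are always read at the absolute time $t$. They are never restarted at the
beginning of a stage, because the process need not be stationary when viewed from a data-dependent
time.

\begin{algorithm}[ht]
\caption{LinFlat (finite horizon, case $nL>B$)}\label{alg:fh}
\begin{algorithmic}
\Require horizon $n$; scale $L$
\State Compute the parameters \eqref{eq:param} and the schedules $\sigma^1,\dots,\sigma^K$
\State $k\gets1$, \ $c_1\gets0$, \ $G\gets0$, \ $t_0\gets0$
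\For{$t=1,\dots,n$}
  \State $y_t\gets c_k/(t-t_0)+\sum_{j=1}^{t-t_0-1}a_jx_{t-j}$
     \Comment{\emph{a convex combination, so $y_t\in\A$}}
  \If{$\sigma^k_t=0$}
     \State Play $X_t=y_t$ and set $\wh g_t\gets0$
  \Else
     \State Play $X_t=e_{\sigma^k_t}$ and set $\wh g_t\gets(m_k-d)Y_tX_t$
  \EndIf
  \State $x_t\gets$ the Euclidean projection of $y_t+\eta_k\wh g_t$ onto $\A$
  \State $G\gets G+\wh g_t$
  \If{$k<K$ and $\norm G\ge R_k$}
     \State $c_{k+1}\gets G/\norm G$, \ $k\gets k+1$, \ $G\gets0$, \ $t_0\gets t$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fh}
For all $n,d\ge1$ and every weakly stationary process with scale $L$, LinFlat with horizon $n$ satisfies
\[
\Reg(n)\le\E\max_{s\le n}\Hin(s)\le1500\,L\sqrt{dn}\,\lceil\log(en)\rceil\log_2\Big(2+\frac nd\Big).
\]
\end{theorem}

\begin{proof}
If $nL\le B$, then $\E\max_s\Hin(s)\le\sum_{t\le n}\E\norm{\theta_t}\le B$ and we are done. Assume
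that $nL>B$.

\emph{Step 1: the error sequences.}
Let $p_k:=d/m_k=2^{-k}$. For every $k\le K$ and every $t\le n$, whether or not round $t$ belongs to
stage $k$, define
\[
g^k_t:=\one\{\sigma^k_t=0\}\,\theta_t,\qquad
\wh g^k_t:=(m_k-d)\sum_{i=1}^d\one\{\sigma^k_t=i\}\,\theta_{t,i}e_i,
\]
\[
\delta^k_t:=\wh g^k_t-g^k_t,\qquad
\varepsilon^k_t:=\theta_t-g^k_t-\frac d{m_k-d}\,\wh g^k_t .
\]
During stage $k$ the algorithm has $\wh g_t=\wh g^k_t$. Let $w^1,\dots,w^d$ be the sequences associated
with $\sigma^k$ in Proposition~\ref{prop:schedule}, and let $\bar w$ be their average. Since
$\one\{\sigma^k_t\ne0\}=p_k(1+\bar w_t)$, we have
\[
\delta^k_{t,i}=\big((1-p_k)w^i_t+p_k\bar w_t\big)\theta_{t,i},
\qquad
\varepsilon^k_{t,i}=p_k(\bar w_t-w^i_t)\,\theta_{t,i}.
\]
Note that $10^4m_knhL^2=2^kB^2/h$. Propositions~\ref{prop:dual}(b) and~\ref{prop:schedule}, with the
triangle inequality for $[\,\cdot\,]$, give
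\begin{equation}\label{eq:noise}
\E\norm{\delta^k}_*^2\le2^kB^2/h,\qquad\E\norm{\varepsilon^k}_*^2\le4p_k^2\,2^kB^2/h .
\end{equation}

Steps 2--4 hold for an arbitrary sequence $\theta_1,\dots,\theta_n$. Fix $s\le n$ and a unit vector
$u$. Let $\ell$ be the stage containing round $s$. For $k\le\ell$, let $T_k$ be the interval of rounds
$t\le s$ in stage $k$, and put $G_k:=\sum_{t\in T_k}\wh g_t$.

\emph{Step 2: a single stage.}
We claim that for every $k\le\ell$ and every $v\in\A$,
\begin{equation}\label{eq:stage}
\sum_{t\in T_k}\ip{g^k_t}{v-x_t}\le\frac{R_k}{24}\norm{c_k-v}^2+\frac{24h}{R_k}\norm{\delta^k}_*^2 .
\end{equation}
Let $t_0+1$ be the first round of $T_k$. Set $f_t:=x_t-v$ for $t\in T_k$, and $f_t:=0$ otherwise. For
$t\in T_k$, the projection satisfies $\ip{y_t+\eta_k\wh g_t-x_t}{v-x_t}\le0$. By the definition of
$y_t$, this reads
\[
\eta_k\ip{\wh g_t}{v-x_t}\le\ip{y_t-x_t}{f_t}
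=\Big\langle\sum_{j\ge1}a_jf_{t-j}-f_t,\,f_t\Big\rangle+\frac{\ip{c_k-v}{f_t}}{t-t_0}.
\]
Bound $\ip{c_k-v}{f_t}$ by $\norm{c_k-v}^2+\norm{f_t}^2/4$ and sum over $T_k$. By \eqref{eq:energy}
and \eqref{eq:hardy},
\[
\eta_k\sum_{t\in T_k}\ip{\wh g_t}{v-x_t}\le-\tfrac12\En(f)+h\norm{c_k-v}^2+\tfrac14\En(f).
\]
The remaining negative energy pays for the estimation error. Indeed,
$\ip{g^k_t}{v-x_t}=\ip{\wh g_t}{v-x_t}+\ip{\delta^k_t}{f_t}$ on $T_k$, and
Proposition~\ref{prop:dual}(a) gives
\[
\sum_{t\in T_k}\ip{\delta^k_t}{f_t}\le\norm{\delta^k}_*\sqrt{\En(f)}
\le\eta_k\norm{\delta^k}_*^2+\frac{\En(f)}{4\eta_k}.
\]
The last two displays and $\eta_k=24h/R_k$ prove \eqref{eq:stage}.

\emph{Step 3: linking the stages.}
Write $D_k:=\norm{c_k-u}^2$. If $k<\ell$, then $\norm{G_k}\ge R_k$ and $c_{k+1}=G_k/\norm{G_k}$. As
$u$ and $c_{k+1}$ are unit vectors,
$\ip{G_k}{u-c_{k+1}}=-\norm{G_k}D_{k+1}/2\le-R_kD_{k+1}/2$. Proposition~\ref{prop:dual}(a) then yields
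\[
\sum_{t\in T_k}\ip{g^k_t}{u-c_{k+1}}
\le-\frac{R_k}2D_{k+1}+\sqrt{2hD_{k+1}}\,\norm{\delta^k}_*
\le-\frac{R_k}4D_{k+1}+\frac{2h}{R_k}\norm{\delta^k}_*^2 .
\]
Add \eqref{eq:stage} with $v=c_{k+1}$, and use $\norm{c_k-c_{k+1}}^2\le2D_k+2D_{k+1}$ and
$R_{k+1}=2R_k$. This gives
\[
\sum_{t\in T_k}\ip{g^k_t}{u-x_t}\le\frac{R_kD_k-R_{k+1}D_{k+1}}{12}+\frac{26h}{R_k}\norm{\delta^k}_*^2,
\qquad k<\ell .
\]
For $k=\ell$ use \eqref{eq:stage} with $v=u$, whose first term is at most $R_\ell D_\ell/12$. The sum
over the stages telescopes. Since $R_1D_1=2B$, we obtain
\begin{equation}\label{eq:exploit}
\sum_{k=1}^\ell\sum_{t\in T_k}\ip{g^k_t}{u-x_t}\le\frac B6+\sum_{k=1}^K\frac{26h}{R_k}\norm{\delta^k}_*^2 .
\end{equation}

\emph{Step 4: the cost of exploration.}
Let $t\in T_k$. If $\sigma^k_t=0$, then $\wh g_t=0$ and so $x_t=y_t=X_t$. Otherwise $g^k_t=0$. In both
cases $Y_t=\ip{g^k_t}{x_t}+\ip{\wh g_t}{\mathbf 1}/(m_k-d)$, and therefore
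\begin{equation}\label{eq:decomp}
\ip{\theta_t}u-Y_t=\ip{g^k_t}{u-x_t}+\ip{\varepsilon^k_t}u+\frac{\ip{\wh g_t}{du-\mathbf 1}}{m_k-d}.
\end{equation}
We have $\norm{du-\mathbf 1}\le2d$ and $m_k-d\ge m_k/2$. Summed over $T_k$, the last two terms thus
contribute at most $\sqrt{2h}\norm{\varepsilon^k}_*+4p_k\norm{G_k}$.

Put $M_k:=R_k$ for $k<K$, and $M_K:=\sum_{t\le n}\norm{\theta_t}$. Then
\begin{equation}\label{eq:G}
\norm{G_k}\le M_k+\sqrt{2h}\,\norm{\delta^k}_* .
\end{equation}
For $k=K$ this follows from $\wh g_t=g^K_t+\delta^K_t$ and Proposition~\ref{prop:dual}(a). For $k<K$,
the accumulated estimate has norm less than $R_k$ before the last round $t$ of $T_k$. The final
increment is either $0$ or $\delta^k_t$, and Proposition~\ref{prop:dual}(a) applies with $T=\{t\}$.

Combine \eqref{eq:exploit}--\eqref{eq:G} and maximize over $u$ and $s$. On every sample path,
\begin{equation}\label{eq:pathwise}
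\max_{s\le n}\Hin(s)\le\frac B6+\sum_{k=1}^K\Big(\frac{26h}{R_k}\norm{\delta^k}_*^2+4p_kM_k
+\sqrt{2h}\big(4p_k\norm{\delta^k}_*+\norm{\varepsilon^k}_*\big)\Big).
\end{equation}

\emph{Step 5: expectations.}
The right side of \eqref{eq:pathwise} involves neither the iterates nor the times at which the stages
end. We have $\E M_k\le R_k$ for all $k$, because $\E M_K\le nL\le R_K$. By \eqref{eq:noise}, the
$k$th summand has expectation at most $(26+4+6\sqrt2\,2^{-k/2})B$. Hence
$\E\max_{s\le n}\Hin(s)\le(30K+21)B$. Finally $K\le\frac12\log_2(n/d)-1$, so this is at most
$15B\log_2(n/d)$.
\end{proof}

When the horizon is unknown we use the doubling trick. For $j=0,1,2,\dots$, LinFlat (infinite horizon)
runs a fresh copy of the finite-horizon policy, with horizon $2^j$, on rounds $2^j,\dots,2^{j+1}-1$.

\begin{theorem}\label{thm:ih}
For every weakly stationary process with scale $L$ and every $n\ge1$, LinFlat (infinite horizon)
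satisfies
\[
\Reg(n)\le\E\Hin(n)\le5200\,L\sqrt{dn}\,\lceil\log(en)\rceil\log_2\Big(2+\frac nd\Big).
\]
\end{theorem}

\begin{proof}
The restart times are deterministic, so each copy faces a weakly stationary process with scale $L$. By
the triangle inequality, $\Hin(n)$ is at most the sum of the hindsight regrets of the copies with
$2^j\le n$, the last of which may be cut short. Apply Theorem~\ref{thm:fh} to each copy, and use
$\sum_{j:\,2^j\le n}2^{j/2}\le3.42\sqrt n$.
\end{proof}

We turn to processes with short memory, for which the logarithms can be removed. Define
\[
\rho_j:=L^{-2}\,\E\ip{\theta_1-\theta^*}{\theta_{1+j}-\theta^*},
\qquad
\tau:=\sum_{j\ge1}\sup_{j'\ge j}|\rho_{j'}| .
\]
Suppose that the process is stationary, with $\norm{\theta_t}\le L$ and $\varphi$-mixing coefficients
$\varphi_j$. A real function $Z$ of $\theta_{1+j}$ with $|Z|\le L$ satisfies
$|\E(Z\mid\theta_1)-\E Z|\le2L\varphi_j$ almost surely \cite[Theorem~4.4]{BRA07}. Applied to a countable
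dense set of directions, this gives $\norm{\E(\theta_{1+j}\mid\theta_1)-\theta^*}\le2L\varphi_j$. Since
$L^2\rho_j=\E\ip{\theta_1}{\E(\theta_{1+j}\mid\theta_1)-\theta^*}$ and the $\varphi_j$ are
non-increasing, we get $\tau\le2\sum_j\varphi_j$. In particular,
$\varphi_j\le\min\{1,ae^{-\gamma j}\}$ implies $\tau\le2(1+\log_+a)/\gamma$. The bound
\eqref{eq:intro} is therefore a special case of the next theorem.

\begin{algorithm}[ht]
\caption{Explore, then commit}\label{alg:etc}
\begin{algorithmic}
\Require horizon $n$; scale $L$ \Comment{\emph{play stops after round $n$}}
\State $A\gets L\sqrt{n/d}$, \ $S\gets0$
\For{$r=1,2,\dots$}
  \State Play $e_1,\dots,e_d$ in turn, and add the vector of the $d$ pay-offs to $S$
  \If{$r\in\{1,2,4,\dots\}$ and $\norm S\ge A$}
     \State Play $S/\norm S$ in all remaining rounds
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:short}
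For every weakly stationary process with scale $L$ and $\tau<\infty$, Algorithm~\ref{alg:etc} with
horizon $n$ satisfies
\[
\max_{s\le n}\Reg(s)\le36\Big(1+\frac{2\tau}d\Big)L\sqrt{dn}.
\]
With the doubling trick, $\Reg(n)$ obeys the same bound for all $n$, with $125$ in place of $36$.
\end{theorem}

\begin{proof}
We may assume that $n\ge d$, since $\Reg(s)\le2Ls$ always. Put $\kappa:=1+2\tau/d$ and
$\mu:=\norm{\theta^*}$. For every $r\ge1$ let $S_r$ have coordinates
$S_{r,i}:=\sum_{j=0}^{r-1}\theta_{jd+i,i}$, and put $\Delta_r:=\norm{S_r-r\theta^*}$. Since
$\rho_0\le1$ and $\sum_{j\ge1}|\rho_{jd}|\le\tau/d$,
\begin{equation}\label{eq:var}
\E\Delta_r^2=L^2\sum_{j,j'=0}^{r-1}\rho_{|j-j'|d}\le r\kappa L^2 .
\end{equation}
Let $\wh r$ be the first power of two with $\norm{S_{\wh r}}\ge A$, or $\infty$ if there is none. After
round $\wh rd$ the policy plays $c:=S_{\wh r}/\norm{S_{\wh r}}$. We bound the two terms of
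\begin{equation}\label{eq:split}
\Reg(s)=\E\sum_{t\le s}\big(\mu-\ip{\theta^*}{X_t}\big)-\E\sum_{t\le s}\ip{\theta_t-\theta^*}{X_t}.
\end{equation}

The summands of the first term lie in $[0,2\mu]$, so for this term we may suppose that $\mu>0$. Let
$r^*$ be the least power of two with $r^*\mu\ge2A$. As $\mu\le L\le A$, we have $r^*\mu<4A$. If
$\wh r>r^*$, then $\Delta_{r^*}>A$, and each round costs at most $2\mu\Delta_{r^*}^2/A^2$. If
$\wh r\le r^*$, exploration costs at most $2\mu dr^*\le8dA$ in total. In that case
$\norm{c-\theta^*/\mu}\le2\Delta_{\wh r}/\norm{S_{\wh r}}$, so each later round costs
$\frac\mu2\norm{c-\theta^*/\mu}^2\le2\mu\Delta_{\wh r}^2/A^2$. Summing \eqref{eq:var} over the powers
of two up to $r^*$, the first term is at most
\[
8dA+\frac{2n\mu}{A^2}\,2r^*\kappa L^2\le(8+16\kappa)L\sqrt{dn}.
\]

For the second term, let $(e(t),~t\in\N)$ be the periodic sequence $e_1,\dots,e_d,e_1,\dots$, and set
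\[
U_s:=\Big\lVert\sum_{t\le s}(\theta_t-\theta^*)\Big\rVert
+\Big|\sum_{t\le s}\ip{\theta_t-\theta^*}{e(t)}\Big| .
\]
The first part of $U_s$ has mean at most $L\sqrt{(1+2\tau)s}\le L\sqrt{\kappa ds}$. For the second
part, write $s=rd+q$ with $0\le q<d$. The complete cycles contribute
$\ip{S_r-r\theta^*}{\mathbf 1}$, whose absolute mean is at most $L\sqrt{\kappa rd}$ by \eqref{eq:var}.
The other $q$ terms involve distinct coordinates, so they contribute at most $L\sqrt q$. Thus
$\E U_s\le(1+\sqrt2)L\sqrt{\kappa ds}$.

Now $X_t=e(t)+\one\{t>\wh rd\}(c-e(t))$ and $\E\ip{\theta_t-\theta^*}{e(t)}=0$. The second term of
\eqref{eq:split} is therefore bounded in absolute value by
\[
\E U_s+\sum_{j\ge0:\,2^jd<s}\E U_{2^jd}\le(1+\sqrt2)(1+3.42)L\sqrt{\kappa dn}\le12\kappa L\sqrt{dn}.
\]
The two bounds add up to at most $36\kappa L\sqrt{dn}$. The last assertion follows as in
Theorem~\ref{thm:ih}, because $\Reg$ is additive over the copies.
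\end{proof}

The order in Theorem~\ref{thm:short} is optimal already for iid parameters. This is known up to
logarithmic factors \cite{EPM26,JBIC26}. For completeness we give a proof, in the Bayesian style of
\cite{RT10}, that loses no logarithm under an almost sure bound on $\theta_t$.

\begin{proposition}\label{prop:lower}
Let $d\ge2$ and $n\ge64d$. For every policy, even a randomized one, there is an iid process with
$\norm{\theta_t}\le1$ and $\Reg(n)\ge\sqrt{dn}/40$.
\end{proposition}

\begin{proof}
Let $W_t$ be iid with density proportional to $(1-4\norm x^2)_+^{(3d+1)/2}$. The projection of $W_t$
on any unit vector has density $\psi(y)\propto(1-4y^2)_+^{2d}$, whose Fisher information is
$8d(4d+1)/(2d-1)\le24d$. Put $b:=1/(2\sqrt{d-1})$. Independently of $(W_t)$, let $V\in\R^{d-1}$ have
independent coordinates with density $b^{-1}\cos^2(\pi v/(2b))$ on $[-b,b]$. This density has Fisher
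information $4\pi^2(d-1)$. Set
\[
u:=\big(V,\sqrt{1-\norm V^2}\big),\qquad\mu:=4\sqrt{d/n}\le1/2,\qquad\theta_t:=\mu u+W_t .
\]
It suffices to bound from below the average regret $\bar R=\mu\sum_{t\le n}\E(1-\ip u{X_t})$. By
conditioning on its random seed, we may take the policy to be deterministic.

Write $X_t=\norm{X_t}\bar X_t$ with $\bar X_t$ a unit vector, taking $\bar X_t=e_1$ if $X_t=0$. The
actions are functions of the earlier values of $O_t:=\ip{\theta_t}{\bar X_t}$. Given $V$, these have
joint density $\prod_t\psi(O_t-\mu\ip u{\bar X_t})$. The Jacobian $Q$ of $V\mapsto u$ has range
$u^\perp$ and squared operator norm $1/(1-\norm V^2)\le4/3$. Hence
\[
\norm{Q^\top\bar X_t}^2\le\tfrac43\big(1-\ip u{\bar X_t}^2\big)\le\tfrac83\big(1-\ip u{X_t}\big).
\]
The score is a sum of martingale differences. The trace of the Fisher information matrix, averaged over
$V$, is therefore at most $24d\mu^2\sum_t\E\norm{Q^\top\bar X_t}^2\le64d\mu\bar R$.

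The van Trees inequality \cite{GL95} applies to a continuously differentiable model and a continuously
differentiable prior density that vanishes at the endpoints of its interval. It states that the Bayes
squared error of any estimator is at least the reciprocal of the sum of the mean Fisher information of
the model and the Fisher information of the prior. Apply it to each coordinate of $V$ given the others,
with the corresponding coordinate of $X_t$ as the estimator. By convexity of $x\mapsto1/x$,
\[
2\,\E(1-\ip u{X_t})\ge\E\norm{X_t-u}^2
\ge\frac{(d-1)^2}{64d\mu\bar R+4\pi^2(d-1)^2}\ge\frac1{256\mu\bar R/d+40}.
\]
Summing over $t$ shows that $x:=\bar R/\sqrt{dn}\ge0$ satisfies $x(1024x+40)\ge2$. Hence $x>1/40$.
\end{proof}

\section{Outlook}
Restless linear bandits on the ball admit deterministic policies with regret $\sqrt{dn}$ up to
logarithmic factors, under no assumption beyond weak stationarity and a known scale. Under the
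hypotheses of \cite{K24}, with $a$ and $\gamma$ fixed, the minimax order is exactly $\sqrt{dn}$ for
$d\ge2$ and $n\ge64d$. The mixing parameters need be neither known nor estimated.

Several questions remain. We have not determined the right power of the logarithm in
Theorem~\ref{thm:fh}. One factor comes from the range of time scales in the energy, and the other from
the number of exploration rates. We do not know whether deterministic policies must lose a logarithmic
factor to randomized ones. Theorems~\ref{thm:fh} and~\ref{thm:short} use different policies, and it
would be useful to have both guarantees at once. The constants have not been optimized, and the
construction in Proposition~\ref{prop:schedule}, though polynomial, is far from practical; an algebraic
family of schedules would be preferable. Finally, our results concern fixed comparators, and say
nothing new about the optimal history-dependent policy.

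\end{document}
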